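\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Heat Potentials Determine the Minimax Regret of Every\\ Decision Set up to a Universal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online linear optimization with losses in $[-1,1]^d$ and an arbitrary decision set. For the simplex, Kobzar, Kohn and Wang obtained nearly matching lower and upper bounds on the regret from solutions of the linear heat equation. We show that discrete heat potentials, re-chosen $O(\log\log d)$ times, determine the minimax regret up to a universal constant for every decision set and every horizon. Between updates, the adversary draws i.i.d.\ losses and the player uses a sum of one-dimensional potentials. The number of updates is optimal: with $r\lesssim\log\log d$ epochs, each bound loses a factor of exact order $\sqrt{(\log\log d)/r}$ in the worst case. In particular, the largest ratio between adversarial and i.i.d.\ regret is $\Theta(\sqrt{\log\log d})$. The proof rests on a dimension-free comparison in the convex order between arbitrarily coupled random walks and martingales with bounded increments.
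\end{abstract}

\section{Introduction}

In prediction with expert advice, a \textit{player} competes with the best vertex of a simplex. Replacing the simplex by another set gives online shortest paths, matchings, rankings and many other problems. We consider all of these games at once, keeping the usual assumption that each coordinate of the loss lies in $[-1,1]$. Since the cube is symmetric, we state the game with gains in place of losses.

\begin{tcolorbox}
\textit{Online linear optimization on the cube:} A nonempty compact convex \textit{decision set} $K\subset\R^d$ and a horizon $T$ are given. In period $t\in[T]$, the player picks $p_t\in K$, the \textit{adversary} picks $q_t\in[-1,1]^d$, and both choices are revealed. The \textit{regret} is
\[
R_T=\max_{y\in K}\sum_{t}\ip{y}{q_t}-\sum_t\ip{p_t}{q_t}.
\]
\end{tcolorbox}

The \textit{minimax regret} $V_T$ is the infimum over players of the worst-case value of $R_T$. A finite set of actions is covered by taking its convex hull and letting the player randomize.

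Even for the simplex, the leading term of $V_T$ is governed by a nonlinear PDE \cite{DK}, whose explicit solution has only recently reached five experts \cite{CD}. Kobzar, Kohn and Wang \cite{KKW} showed that little is lost by using a \textit{linear} equation instead. One solution of the heat equation gives an i.i.d.\ adversary, another gives a player, and the leading terms of the two bounds differ by at most $\sqrt2$. Their upper bound uses the sign pattern of the Hessian of the smoothed maximum, which general decision sets lack.

For general $K$, the known characterizations of $V_T$ optimize over martingales that can change their law in every period \cite{AABR,RST}, or over all strongly convex functions of $d$ variables \cite{SST,GSJ}. The bounds that are actually used are much simpler. Lower bounds usually come from i.i.d.\ adversaries, and upper bounds often come from potentials that treat the coordinates separately. We determine how much must be added to these two methods to make them optimal for every $K$.

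Divide the horizon into $r$ equal \textit{epochs}. Let the adversary change its distribution, and let the player change its one-dimensional potentials, only between epochs. Our results are as follows.
\begin{enumerate}
\item With $r=O(\log\log d)$, the resulting lower and upper bounds agree up to a universal constant, for all $K$ and $T$ (Theorem \ref{thm:main}).
\item With fewer epochs, each bound is within $O(\sqrt{(\log\log d)/r})$ of $V_T$, and a single $0/1$ polytope shows that both estimates are sharp (Theorem \ref{thm:few}).
\item Both statements follow from a procedure that converts the obstruction to a good coordinatewise potential into an adversary (Theorem \ref{thm:cx}). This procedure works in any dimension and for all convex payoffs at once.
\end{enumerate}
The results concern the value of the game and the form of near-optimal strategies. We do not optimize the universal constants, and we do not claim that the potentials can be computed in polynomial time.

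\section{Notation}

Let $h(x)=\max_{y\in K}\ip yx$, and let $D$ be the diameter of $K$ in the $\ell_1$ norm. The function $h$ is subadditive and positively homogeneous. We write $S_\tau$ for a sum of $\tau$ independent fair signs. A distribution is \textit{symmetric} if it is invariant under $q\mapsto-q$. The letters $c,C$ denote positive universal constants, and $A\asymp B$ means $cB\le A\le CB$. The relevant number of epochs is
\[
\ell(d,T)=1+\big\lfloor\log_4\min\{\ln(4d),\,T\}\big\rfloor .
\]
Note that $1\le\ell(d,T)\le T$. Since the adversary can play zero and the player can restart,
\begin{equation}\label{eq:Vsub}
V_T\le V_{T+T'}\le V_T+V_{T'}.
\end{equation}

\section{Lower Bounds}

An \textit{$(r,\tau)$-adversary} plays $r$ epochs of length $\tau$. At the start of each epoch it selects a symmetric distribution on the cube, using the past and any private randomness. It then draws the $\tau$ gains of that epoch independently from this distribution.

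\begin{tcolorbox}
For convex $\varphi:\R^d\to\R$, set
\[
(\mathcal L_\tau\varphi)(x)=\max_a\ \E\,\varphi(x+q_1+\dots+q_\tau),
\]
where $q_1,\dots,q_\tau$ are i.i.d.\ with a symmetric distribution $a$ on $[-1,1]^d$. The \textit{lower bound potential} with $r$ epochs remaining is $\mathcal L_\tau^rh$, and $L(r,\tau)=(\mathcal L_\tau^rh)(0)$.
\end{tcolorbox}

By unbiased rounding and Jensen's inequality, it suffices to consider $a$ supported on $\{\pm1\}^d$. Hence the maximum is attained, and $\mathcal L_\tau\varphi$ is convex. For fixed $a$, the expectation solves a linear discrete heat equation with diffusion matrix $\frac12\E_a\,qq^\top$. The following facts are proved in Appendix \ref{app:lower}.

\begin{proposition}[Lower bound]\label{prop:lower}
$L(r,\tau)$ is the maximum of $\E\,h(\sum_tq_t)$ over $(r,\tau)$-adversaries. Moreover,
\[
\tfrac14D\sqrt{r\tau}\le L(r,\tau)\le V_{r\tau}
\quad\text{and}\quad
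L(r,\tau)\le L(r+r',\tau)\le L(r,\tau)+L(r',\tau).
\]
\end{proposition}

\section{Upper Bounds}\label{sec:upper}

For an upper bound, we majorize the payoff at the end of an epoch by a sum of functions of one variable, and solve a one-dimensional heat equation for each summand. Let $\Gamma=\{-\tau,-\tau+2,\dots,\tau\}$.

\begin{tcolorbox}
For convex $\varphi:\R^d\to\R$, set
\[
(\mathcal U_\tau\varphi)(x)=\min\Big\{\sum_{i=1}^d\E f_i(S_\tau):\ \sum_{i=1}^df_i(z_i)\ge\varphi(x+z)\text{ for all }z\in\Gamma^d\Big\},
\]
where $f_i:\Gamma\to\R$. The \textit{upper bound potential} with $r$ epochs remaining is $\mathcal U_\tau^rh$, and $U(r,\tau)=(\mathcal U_\tau^rh)(0)$.
\end{tcolorbox}

This is a finite linear program, and its dual is
\begin{equation}\label{eq:dual}
(\mathcal U_\tau\varphi)(x)=\max\{\E\,\varphi(x+W):\ \text{each coordinate of $W$ has the law of }S_\tau\}.
\end{equation}
In particular $\mathcal U_\tau\varphi$ is convex, and $\mathcal U_\tau\varphi\ge\varphi$. Call a sequence of random vectors $W_1,\dots,W_r$ \textit{$\tau$-admissible} if each coordinate of $W_j$ has the law of $S_\tau$ conditionally on $W_1,\dots,W_{j-1}$. Iterating \eqref{eq:dual} gives
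\begin{equation}\label{eq:dualr}
(\mathcal U_\tau^r\varphi)(0)=\max\{\E\,\varphi(W_1+\dots+W_r):\ (W_j)\text{ is $\tau$-admissible}\}.
\end{equation}
The coordinates of $W_j$ may be coupled in any way. Such a coupling need not be the endpoint of a martingale with $\tau$ steps in the cube, and this is why $U$ can be much larger than the regret.

\begin{tcolorbox}
\textit{The coordinatewise player} keeps a state $x$, equal to the sum of auxiliary sign vectors $\sigma_t$. At the start of epoch $j$, it takes minimizers $f_i$ in the definition of $\mathcal U_\tau(\mathcal U_\tau^{r-j}h)(x)$ and sets $f_i(z,s)=\E f_i(z+S_s)$. Suppose that $s$ periods of the epoch remain and that the state has moved by $z$ during the epoch. The player computes
\[
b_{t,i}=\tfrac12\big(f_i(z_i+1,s-1)-f_i(z_i-1,s-1)\big)
\]
and plays a point $p_t\in K$ nearest to $b_t$ in $\ell_1$. It takes $\nu_t\in[-1,1]^d$ with $\ip{\nu_t}{b_t-y}\ge\|b_t-p_t\|_1$ for all $y\in K$. After seeing $q_t$, it draws $\sigma_t\in\{\pm1\}^d$ with mean $(q_t-\nu_t)/2$.
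\end{tcolorbox}

The vector $\nu_t$ exists by the minimax theorem. The formula for $b_t$ goes back to Cover \cite{Cover}, and the correction $\nu_t$ is the constraint reduction of Cutkosky and Orabona \cite{CO}. Appendix \ref{app:upper} contains the verification argument.

\begin{proposition}[Upper bound]\label{prop:upper}
On every sequence of $r\tau$ gains, the expected regret of this player is at most $2U(r,\tau)$. Also $V_{r\tau}\le2U(r,\tau)$.
\end{proposition}

\begin{example}[Experts]
Let $K$ be the simplex. The randomized and heat adversaries of \cite{KKW} are $(1,T)$-adversaries. The choice $f_i(z)=\theta/d+(z-\theta)_+$ gives $U(1,T)\le\min_\theta\{\theta+d\,\E(S_T-\theta)_+\}$, which is the bound of Lai and Robbins \cite{LR} for a maximum of dependent variables.
\end{example}

\section{Matching Bounds}

Our main result is that a doubly logarithmic number of epochs closes the gap.

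\begin{theorem}[Heat potentials are universal]\label{thm:main}
For every decision set $K\subset\R^d$, every $\tau\ge1$ and every $r\ge\ell(d,\tau)$,
\[
L(r,\tau)\le V_{r\tau}\le2U(r,\tau)\le1288\,L(r,\tau).
\]
In particular, for every horizon $T$, with $\ell=\ell(d,T)$ and $\tau=\lceil T/\ell\rceil$,
\[
V_T\asymp L(\ell,\tau)\asymp U(\ell,\tau).
\]
\end{theorem}

To prove it, we simulate an admissible sequence by an actual adversary. Split a real number $z$ into \textit{levels}:
\[
z^{(0)}=z\,\mathbf 1\{|z|\le4\sqrt\tau\},\qquad
z^{(k)}=z\,\mathbf 1\{2^{k+1}\sqrt\tau<|z|\le2^{k+2}\sqrt\tau\}\quad(k\ge1).
\]
For vectors, this is applied to each coordinate.

\begin{theorem}[Simulation in the convex order]\label{thm:cx}
Let $W_1,\dots,W_r$ be $\tau$-admissible in any dimension. Let $0\le k_0\le k_1$ and $\tau'\ge4^{k_1}$ be integers. There is an $(r+k_1-k_0,\tau')$-adversary whose total gain $Q$ satisfies
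\[
\E\,\varphi(Q)\ \ge\ \E\,\varphi\Big(\frac1{320}\sqrt{\frac{\tau'}{\tau}}\ \sum_{j=1}^r\sum_{k=k_0}^{k_1}W_j^{(k)}\Big)
\]
for every convex $\varphi:\R^d\to\R$.
\end{theorem}

The proof is in Appendix \ref{app:cx}, and its idea is the following. For $k\ge1$, an entry lies in level $k$ with probability at most $2e^{-2\cdot4^k}$. In a pool of about $2^{4^k}$ independent copies of $W_j$, a given coordinate is therefore seldom at level $k$ in more than one copy. The adversary assigns the coordinate to that copy and runs a fair random race among the copies. The winners lead by about $2^k\sqrt{\tau'}$, which is the size needed to reproduce level $k$.

Each race shrinks the pool, so the levels of $W_j$ are handled from the largest to the smallest, one per epoch. Doing this for one vector after another would take $r(k_1-k_0+1)$ epochs. The key point is that the races can overlap. The simulation of $W_{j+1}$ starts one epoch after that of $W_j$, before $W_j$ has been selected. Because the pool sizes are doubly exponential, the remaining uncertainty about earlier vectors barely enlarges the pool for a later one. Conflicts over coordinates are rare, and the bias that they cause can be removed exactly.

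Only the first $\ell(d,\tau)$ levels matter for the regret. Appendix \ref{app:main} uses this to deduce Theorem \ref{thm:main} and the three corollaries below.

The first corollary is a formula for the regret in terms of short martingales in $K$ and their one-dimensional marginals. For a distribution $\mu$ on $\R$, let $\rho_\tau(\mu)$ be the maximum of $\E[YS_\tau]$ over couplings with $Y\sim\mu$. This is the integral of the product of the two quantile functions.

\begin{corollary}[Martingale formula]\label{cor:mart}
With $\ell=\ell(d,T)$ and $\tau=\lceil T/\ell\rceil$,
\[
V_T\asymp\max\ \sum_{j=1}^{\ell}\sum_{i=1}^d\E\,\rho_\tau\big(\mathrm{Law}(M_{j,i}\mid\mathcal F_{j-1})\big),
\]
where $(M_j,\mathcal F_j)_{j=0}^\ell$ ranges over $K$-valued martingales on finite probability spaces.
\end{corollary}

The second says that the asymptotic regime begins early, uniformly in $K$.

\begin{corollary}[Onset of the $\sqrt T$ regime]\label{cor:onset}
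Let $T_0=\ell(d,\infty)\lceil\ln(4d)\rceil$. For every $K$ and all $T,T'\ge T_0$, we have $V_T/\sqrt T\asymp V_{T'}/\sqrt{T'}$.
\end{corollary}

The third concerns a player with unconstrained actions $b_t\in\R^d$. Say that it \textit{guarantees} a convex function $\varphi:\R^d\to\R$ if $\sum_t\ip{b_t}{q_t}\ge\varphi(\sum_tq_t)$ on every sequence, in expectation if it randomizes. Equivalently, its regret against each $y$ is at most the convex conjugate $\varphi^*(y)$. This covers bounds that depend on the comparator.

\begin{corollary}[General payoffs]\label{cor:payoff}
Let $T=r\tau$ with $r\ge\log_4\tau$. If some player guarantees $\varphi$ in $2T$ periods, then a coordinatewise player with $r$ epochs guarantees $\varphi(\cdot/320)$ in $T$ periods.
\end{corollary}

\section{Fewer Epochs}

The factor $\log\log d$ is not an artifact of the proof. The next theorem, proved in Appendices \ref{app:few} and \ref{app:sharp}, gives the worst-case loss for each smaller number of epochs.

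\begin{theorem}[Sharp trade-off]\label{thm:few}
Let $T=r\tau$ and $r\le\ell=\ell(d,T)$. For every decision set,
\begin{equation}\label{eq:few}
V_T\le C\sqrt{\ell/r}\ L(r,\tau)\qquad\text{and}\qquad U(r,\tau)\le C\sqrt{\ell/r}\ V_T .
\end{equation}
For every $d\ge2^{12}$, there is a polytope $K$ with vertices in $\{0,1\}^d$ such that
\[
\frac{V_T}{L(r,\tau)}\asymp\frac{U(r,\tau)}{V_T}\asymp\sqrt{\frac\ell r}
\qquad\text{whenever }r\le\ell\text{ and }\tau\ge\ln(4d).
\]
\end{theorem}

The quantity $L(1,T)$ is the Rademacher complexity of $K$ under the worst distribution on the cube. The case $r=1$ therefore compares online and statistical learning.

\begin{example}[I.i.d.\ adversaries]
For every $K$ and $T$, some i.i.d.\ adversary forces expected regret at least $cV_T/\sqrt{\log\log(4d)}$. For $T\ge\ln(4d)$, this cannot be improved uniformly in $K$, apart from the constant.
\end{example}

\section{Related Work}

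\subsection{The PDE and Its Linear Relaxations}

For symmetric adversaries, the continuum equation of the game, with $s$ the remaining time, is
\[
v_s=\tfrac12\max_{q\in[-1,1]^d}\ip{D^2v\cdot q}{q},\qquad v(\cdot,0)=h.
\]
Drenska and Kohn \cite{DK} derived it for the expert problem. Rokhlin \cite{Rokhlin} used its supersolutions as potentials, and \cite{KKW} added subsolutions and nonasymptotic error terms. The equation becomes linear in two ways. Freezing the distribution of $q$ gives a subsolution. Restricting to sums of convex functions of one variable makes the Hessian diagonal, and the right side becomes $\frac12\Delta v$. Our two operators are discrete versions of these devices. Theorem \ref{thm:main} says that $O(\log\log d)$ optimization steps, joined by linear evolutions, capture the nonlinearity up to a constant factor. Our upper bound potential is also a relaxation in the spirit of \cite{RSS}.

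\subsection{Relationship to Existing Bounds}

Mirror descent with a $p$-norm gives $V_T=O(D\sqrt{T\log(2d)})$, which determines $V_T$ within a factor $O(\sqrt{\log(2d)})$ for every $K$. For combinatorial sets, the bounds of \cite{KWK,ABL} are optimal in the worst case over sets of a given sparsity. Diagonal gradient methods are known to be optimal for quadratically convex sets \cite{LD}. Theorem \ref{thm:main} holds for each individual set, with no structural assumption.

For centrally symmetric decision and loss sets, \cite{SST} showed that some regularizer is nearly optimal. Gatmiry, Schneider and Jegelka \cite{GSJ} improved this to a universal constant and computed such a regularizer in time exponential in $d^2\log d$. These results cover more loss sets than ours, but they do not restrict the form of the regularizer or the adaptivity of the adversary.

The comparison between product and general distributions of losses was studied in \cite{AABR}. The gap depends on the loss set: when the gains are signed basis vectors, thresholds on $d$ points give a ratio of order $\sqrt{\log d}$ \cite{BPS}. To our knowledge, the published literature contains neither the sharp ratio for the cube nor a result like Theorem \ref{thm:main}.

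Several ingredients are classical. The one-step bound \eqref{eq:dual} belongs to the theory of extremal couplings \cite{LR,MN}. Functionals of martingales like the one in Corollary \ref{cor:mart} appear in repeated games with incomplete information \cite{MZ,DM}. Doubly exponential scales come from generic chaining \cite{Tal}. Each individual race is a version of the standard lower bound that splits the periods among independent two-expert games \cite{BPS}. The new steps are the overlapping of the races and the exact correction of their conflicts.

\section{Conclusions}

For losses in the cube, piecewise i.i.d.\ adversaries and piecewise coordinatewise players are minimax optimal up to a universal constant on every decision set. For both potentials, order $\log\log d$ epochs are sufficient and, in the worst case, necessary. It remains open whether comparable regret can be achieved in polynomial time from a linear optimization oracle for $K$.

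\appendix

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

We start with the random walk estimate used throughout.

\begin{lemma}[One race]\label{lem:race}
Let $k\ge0$ and $n\ge4^k$. Let $Z$ be a sum of $n$ independent vectors, each uniform on the signed standard basis vectors of $\R^{4^k}$. Let $\varepsilon$ be the vector of signs of $Z$, with zeros replaced by independent fair signs. Then $\varepsilon$ is uniform on $\{\pm1\}^{4^k}$, and
\[
\E[Z\mid\varepsilon]=4^{-k}\alpha\,\varepsilon,\qquad\text{where }\alpha=\E\|Z\|_1\ge2^{k-1}\sqrt n .
\]
\end{lemma}

\begin{proof}
The law of $Z$ is invariant under changes of sign and permutations of coordinates. Thus $\varepsilon$ is uniform and independent of $(|Z_i|)_i$, which gives the identity. With $\lambda=n4^{-k}\ge1$, we have $\E Z_1^2=\lambda$ and $\E Z_1^4\le\lambda+3\lambda^2\le4\lambda^2$. H\"older's inequality gives $\E|Z_1|\ge(\E Z_1^2)^{3/2}(\E Z_1^4)^{-1/2}\ge\sqrt\lambda/2$.
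\end{proof}

The first assertion of Proposition \ref{prop:lower} follows by backward induction over the epochs. Against an $(r,\tau)$-adversary, every player has $\E\ip{p_t}{q_t}=0$, so $L(r,\tau)\le V_{r\tau}$.

Take $y,y'\in K$ with $\|y-y'\|_1=D$, and let the gains be independent fair signs times $\operatorname{sign}(y-y')$. Comparing with the better of $y$ and $y'$ gives $L(r,\tau)\ge\frac D2\E|S_{r\tau}|\ge\frac D4\sqrt{r\tau}$, by Lemma \ref{lem:race} with $k=0$.

Monotonicity in $r$ holds because the adversary can play zero. For subadditivity, split the total gain after epoch $r$ and use the subadditivity of $h$. Conditionally on the first $r$ epochs, the remaining ones form an $(r',\tau)$-adversary. \qed

\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}

Since $f_i(z,s)=\frac12(f_i(z+1,s-1)+f_i(z-1,s-1))$, each period satisfies
\[
\sum_if_i(z_i+\sigma_{t,i},s-1)=\sum_if_i(z_i,s)+\ip{b_t}{\sigma_t}.
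\]
If epoch $j$ moves the state from $x$ to $x+z$, then
\[
(\mathcal U_\tau^{r-j}h)(x+z)\le\sum_if_i(z_i,0)=(\mathcal U_\tau^{r-j+1}h)(x)+\sum_{t\text{ in epoch }j}\ip{b_t}{\sigma_t}.
\]
Adding these inequalities gives
\begin{equation}\label{eq:tele}
h\Big(\sum_t\sigma_t\Big)\le U(r,\tau)+\sum_t\ip{b_t}{\sigma_t}.
\end{equation}
Fix a sequence of gains and $y\in K$. By the choice of $\nu_t$,
\[
\ip{q_t}{y-p_t}\le\ip{q_t}{y-b_t}+\|b_t-p_t\|_1\le\ip{q_t-\nu_t}{y-b_t}.
\]
The expectation of the right side is $2\E\ip{\sigma_t}{y-b_t}$. By \eqref{eq:tele}, its sum over $t$ is at most $2U(r,\tau)$. Finally, $\E p_t$ lies in $K$ and depends only on $q_1,\dots,q_{t-1}$. Playing it gives a deterministic player with the same bound on every sequence. \qed

\section{Proof of Theorem \ref{thm:cx}}\label{app:cx}

Let $J=\{k_0,\dots,k_1\}$. The adversary first samples a tree of copies of $(W_j)$. During the game it selects a leaf $\omega$ of the tree. We arrange that the conditional mean of $Q$ reproduces the copy that lies along the path to $\omega$. All random variables in the proof take finitely many values.

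\subsection{The Tree}

Let $A=\prod_{k\in J}\{\pm1\}^{4^k}$. The nodes of depth $j\le r$ are the words $v\in A^j$, and the ancestors of a node are its prefixes. Thus $v$ consists of \textit{digits} $v_{j',k}\in\{\pm1\}^{4^k}$ for $j'\le j$ and $k\in J$.

Attach a vector $W_v$ to each node of depth $j\ge1$. It is drawn, with fresh randomness, from the law of $W_j$ given that $W_1,\dots,W_{j-1}$ equal the vectors at the ancestors of $v$. Also attach an independent Bernoulli variable $B_v$ with mean $1/10$, and put $Y_v=B_vW_v$. We call $(W_v,B_v)$ the \textit{label} of $v$. Along any fixed path, the vectors $W_v$ have the law of $(W_1,\dots,W_r)$. We use the following property.

\begin{quote}
(P) Fix a leaf and a coordinate $i$. Conditionally on the labels along the path to that leaf, the numbers $Y_{v,i}$ at nodes off the path are i.i.d. Their law is that of $BS_\tau$, where $B$ is an independent Bernoulli variable with mean $1/10$.
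\end{quote}

To see this, generate the labels on the path first, and then the others one at a time in order of depth. Ancestors precede descendants in this order, so the joint law is the correct one. By admissibility, each new $Y_{v,i}$ has the law of $BS_\tau$ conditionally on everything generated before it.

Let $\pi_k=\mathbb P((BS_\tau)^{(k)}\ne0)$. By Hoeffding's inequality,
\begin{equation}\label{eq:pi}
\pi_0\le\tfrac1{10},\qquad\pi_k\le\tfrac15e^{-2\cdot4^k}\quad(k\ge1).
\end{equation}

\subsection{The Races}

The digit $\omega_{j,k}$ is decided in epoch $j+k_1-k$. Hence epoch $e\in[r+k_1-k_0]$ decides one digit for each level in the interval
\[
J_e=\{k\in J:\ 1\le j(k)\le r\},\qquad\text{where }j(k)=e-k_1+k .
\]
In each period $t$ of epoch $e$, and for each $k\in J_e$, draw $\xi_{t,k}$ uniformly from the signed standard basis vectors of $\R^{4^k}$. These draws are independent of each other and of the labels. Let $\omega_{j(k),k}$ be the sign vector of $\sum_t\xi_{t,k}$, summed over the epoch, with zeros replaced by fair signs. The leaf $\omega$ is then independent of the labels. Different digits use independent draws, so Lemma \ref{lem:race} gives
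\begin{equation}\label{eq:drift}
\E\Big[\sum_{t\text{ in epoch }e}\xi_{t,k}\ \Big|\ \omega,\text{ all labels}\Big]=4^{-k}\alpha_k\,\omega_{j(k),k},
\qquad\alpha_k\ge2^{k-1}\sqrt{\tau'},
\end{equation}
where $\alpha_k$ is deterministic.

Now fix an epoch $e$. For $k\in J_e$, a \textit{level-$k$ candidate} is a node of depth $j(k)$ that agrees with $\omega$ in all of its digits that were decided before epoch $e$. The candidates are known at the start of the epoch, and they include the node of depth $j(k)$ on the path to $\omega$.

A digit in position $(j(k)-m,k')$, with $m\ge0$, is still undecided exactly when $k'\le k-m$. A level-$k$ candidate therefore has at most $\sum_{m\ge0}\sum_{0\le k'\le k-m}4^{k'}\le\frac{16}94^k$ free bits, and it has one free bit if $k=0$. The number $N_k$ of level-$k$ candidates thus satisfies
\begin{equation}\label{eq:N}
N_0\le2,\qquad N_k\le e^{1.24\cdot4^k}.
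\end{equation}
Combining \eqref{eq:pi} and \eqref{eq:N},
\begin{equation}\label{eq:small}
\sum_{k\in J_e}2^{k+1}N_k\pi_k\le\frac25+\frac15\sum_{k\ge1}2^{k+1}e^{-0.76\cdot4^k}<\frac12 .
\end{equation}

\subsection{The Gains}

Fix a coordinate $i$. A level-$k$ candidate $v$ \textit{claims} $i$ if $Y_{v,i}^{(k)}\ne0$. Its \textit{record} $u(v)\in\R^{J_e}$ is defined as follows. For $k'\le k$, the entry $u_{k'}(v)$ is $Y_{v',i}^{(k')}$, where $v'$ is the prefix of $v$ of depth $j(k')$. For $k'>k$, the entry is zero.

Records lie in the finite symmetric set $\mathcal R=\prod_{k\in J_e}\operatorname{supp}\big((BS_\tau)^{(k)}\big)$. For $u\ne0$ in $\mathcal R$, let $\operatorname{top}(u)$ be the largest $k$ with $u_k\ne0$. Equip the space of odd functions $F:\mathcal R\to\R$ with the norm
\[
\|F\|=\max_{u\ne0}2^{-\operatorname{top}(u)}|F(u)| .
\]
(If $\mathcal R=\{0\}$, the adversary plays zero in this epoch, and \eqref{eq:exact} below is trivial.)

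Consider the highest level at which $i$ is claimed. If exactly one candidate claims $i$ at that level, call it the \textit{owner} of $i$. Otherwise, or if there are no claims, $i$ has no owner. Let $\kappa=\frac1{32}\sqrt{\tau'/\tau}$. Given an odd function $F$, to be chosen below, define the gains in epoch $e$ by
\begin{equation}\label{eq:gain}
q_{t,i}=\begin{cases}
\kappa\,\alpha_k^{-1}F(u(v))\,\ip{\xi_{t,k}}{v_{j(k),k}}&\text{if the level-$k$ candidate $v$ owns $i$,}\\
0&\text{if $i$ has no owner.}
\end{cases}
\end{equation}
The vector $q_t$ is a linear function of $(\xi_{t,k})_k$ whose coefficients are fixed at the start of the epoch. Conditionally on the labels and the earlier epochs, the gains of this epoch are therefore i.i.d.\ and symmetric. The inner product in \eqref{eq:gain} equals $\pm1$, and $\operatorname{top}(u(v))=k$. By \eqref{eq:drift},
\begin{equation}\label{eq:feas}
|q_{t,i}|\le\frac{\kappa\,2^k\|F\|}{2^{k-1}\sqrt{\tau'}}=\frac{\|F\|}{16\sqrt\tau}.
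\end{equation}

\subsection{Removing the Bias}

By \eqref{eq:drift}, the conditional mean of $\kappa^{-1}\sum_{t\text{ in epoch }e}q_{t,i}$, given $\omega$ and all labels, is
\[
G=F(u(v))\,\gamma(v),\qquad\text{where }\gamma(v)=4^{-k}\ip{\omega_{j(k),k}}{v_{j(k),k}},
\]
if the level-$k$ candidate $v$ owns $i$. If there is no owner, it is $G=0$. Here $|\gamma(v)|\le1$, and $\gamma(v)=1$ when $v$ lies on the path to $\omega$.

Write $\omega|j$ for the prefix of $\omega$ of depth $j$, and let $u^*=(Y^{(k)}_{\omega|j(k),\,i})_{k\in J_e}$. The variable $G$ is a function of $\omega$, of $u^*$, and of the numbers $Y_{v,i}$ off the path. By (P),
\[
\E[G\mid\omega,\text{ labels on the path to }\omega]=(\mathcal TF)(u^*)
\]
for a linear operator $\mathcal T$ that does not depend on $i$. It does not depend on $\omega$ either. Indeed, multiplying every digit entrywise by the corresponding digit of $\omega$ is an automorphism of the tree. It takes $\omega$ to the all-ones leaf, and it preserves candidates, ownership and $\gamma$. Moreover, $\mathcal TF$ is odd, because negating all the numbers $Y_{v,i}$ negates $G$ and preserves the law in (P).

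We claim that
\begin{equation}\label{eq:contr}
\|\mathcal TF-F\|\le\tfrac12\|F\| .
\end{equation}
Let $u^*\ne0$ and $k^*=\operatorname{top}(u^*)$. If no candidate off the path claims $i$ at a level $k\ge k^*$, then $\omega|j(k^*)$ owns $i$. Its record is $u^*$, so $G=F(u^*)$. Otherwise, let $k\ge k^*$ be the highest level of such a claim. Then both $|G|$ and $|F(u^*)|$ are at most $2^k\|F\|$. By (P) and a union bound, this case has probability at most $N_k\pi_k$ for each $k$. Hence \eqref{eq:small} gives
\[
|(\mathcal TF)(u^*)-F(u^*)|\le\|F\|\sum_{k\in J_e}2^{k+1}N_k\pi_k\le\tfrac12\|F\|,
\]
and \eqref{eq:contr} follows because $2^{-k^*}\le1$.

Thus $\mathcal T$ is invertible on the odd functions, with $\|\mathcal T^{-1}\|\le2$. The odd function $\Sigma(u)=\sum_ku_k$ has norm at most $8\sqrt\tau$, since $|u_k|\le2^{k+2}\sqrt\tau$. Choose $F=\mathcal T^{-1}\Sigma$. This is a deterministic function with $\|F\|\le16\sqrt\tau$. By \eqref{eq:feas}, all gains lie in the cube. For every coordinate simultaneously, we obtain
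\begin{equation}\label{eq:exact}
\E\Big[\sum_{t\text{ in epoch }e}q_t\ \Big|\ \omega,\text{ labels on the path to }\omega\Big]=\kappa\sum_{k\in J_e}Y^{(k)}_{\omega|j(k)} .
\end{equation}

Make this choice in every epoch. Each pair $(j,k)\in[r]\times J$ occurs in exactly one epoch, and $Y_v^{(k)}=B_vW_v^{(k)}$. Summing \eqref{eq:exact} over $e$ and averaging out the Bernoulli variables gives
\[
\E\big[Q\mid\omega,W_{\omega|1},\dots,W_{\omega|r}\big]=\frac\kappa{10}\sum_{j=1}^r\sum_{k\in J}W^{(k)}_{\omega|j}.
\]
Since $\omega$ is independent of the labels, $(W_{\omega|j})_j$ has the law of $(W_j)_j$. Jensen's inequality completes the proof. \qed

\section{Proofs of Theorem \ref{thm:main} and Its Corollaries}\label{app:main}

\subsection{Discarding the High Levels}

Let $(W_j)$ attain the maximum in \eqref{eq:dualr} for $\varphi=h$. Put $n=\ell(d,\tau)-1$, so that $4^n\le\min\{\ln(4d),\tau\}<4^{n+1}$. Let $X=\sum_j\sum_{k>n}W_j^{(k)}$.

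If $\tau<4^{n+1}$, then $2^{n+2}\sqrt\tau>\tau$ and $X=0$. Otherwise $\ln(4d)<4^{n+1}$, and
\[
\mathbb P(|S_\tau|>2^{n+2}\sqrt\tau)\le2e^{-2\cdot4^{n+1}}\le2(4d)^{-2}.
\]
Since $\E S_\tau^4\le3\tau^2$, the Cauchy--Schwarz inequality gives $\E[S_\tau^2\,\mathbf 1\{|S_\tau|>2^{n+2}\sqrt\tau\}]\le\tau/d$. Each coordinate of $X$ is a sum of $r$ independent symmetric variables with this second moment. Thus $\E X=0$ and $\E\|X\|_2^2\le r\tau$. For any $y_0\in K$,
\[
\E h(X)=\E\max_{y\in K}\ip{y-y_0}X\le D\,\E\|X\|_\infty\le D\sqrt{r\tau}.
\]
Consequently,
\begin{equation}\label{eq:trunc}
U(r,\tau)\le\E\,h\Big(\sum_{j=1}^r\sum_{k=0}^nW_j^{(k)}\Big)+D\sqrt{r\tau}.
\end{equation}
Apply Theorem \ref{thm:cx} with $k_0=0$ and $k_1=n$. For every integer $\tau'\ge\min\{\ln(4d),\tau\}$, we get
\begin{equation}\label{eq:key}
U(r,\tau)\le320\sqrt{\tau/\tau'}\ L\big(r+\ell(d,\tau)-1,\ \tau'\big)+D\sqrt{r\tau}.
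\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

Take $\tau'=\tau$ in \eqref{eq:key}. If $r\ge\ell(d,\tau)$, Proposition \ref{prop:lower} gives
\[
U(r,\tau)\le320\,L(2r,\tau)+4L(r,\tau)\le644\,L(r,\tau).
\]
The other two inequalities are in Propositions \ref{prop:lower} and \ref{prop:upper}. For the last assertion, note that $\ell\ge\ell(d,\tau)$ and $T\le\ell\tau\le2T$. By \eqref{eq:Vsub}, $V_T\le V_{\ell\tau}\le2V_T$. \qed

\subsection{Proof of Corollary \ref{cor:mart}}

We show that the maximum equals $U(\ell,\tau)$. Given an optimal admissible sequence, let $Y\in K$ maximize $\ip y{\sum_jW_j}$. Let $\mathcal F_j$ be generated by $W_1,\dots,W_j$, and put $M_j=\E[Y\mid\mathcal F_j]$. Then $U(\ell,\tau)=\sum_{j,i}\E[M_{j,i}W_{j,i}]$, and each term is at most $\E\rho_\tau(\mathrm{Law}(M_{j,i}\mid\mathcal F_{j-1}))$.

Conversely, given a martingale, use fresh randomness to couple each $W_{j,i}$ optimally with $M_{j,i}$, conditionally on $\mathcal F_{j-1}$. The resulting sequence is admissible. Moreover, $\E h(\sum_jW_j)\ge\E\ip{M_\ell}{\sum_jW_j}=\sum_j\E\ip{M_j}{W_j}$, which is the sum in the corollary. \qed

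\subsection{Proof of Corollary \ref{cor:onset}}

Let $\ell=\ell(d,\infty)$, $\tau=\lceil T/\ell\rceil$ and $\tau'=\lfloor T'/\ell\rfloor$. Then $\tau'\ge\ln(4d)$ and $\tau/\tau'\le4T/T'$. By \eqref{eq:key} and Propositions \ref{prop:lower} and \ref{prop:upper},
\[
V_T\le2U(\ell,\tau)\le C\sqrt{T/T'}\,L(\ell,\tau')+CD\sqrt T\le C\sqrt{T/T'}\,V_{T'} .
\]
Now exchange $T$ and $T'$. \qed

\subsection{Proof of Corollary \ref{cor:payoff}}

Apply Theorem \ref{thm:cx} with $\tau'=\tau$, $k_0=0$ and $k_1=\lfloor\log_4\tau\rfloor\le r$. These levels exhaust every $W_j$. Pad the adversary with zeros to $2T$ periods. The assumed player has expected gain zero against it, so $\E\varphi(Q)\le0$. With $\psi=\varphi(\cdot/320)$, equation \eqref{eq:dualr} gives $(\mathcal U_\tau^r\psi)(0)\le0$.

Run the player of Section \ref{sec:upper} with $\psi$ in place of $h$, with $p_t=b_t$ and $\nu_t=0$. The proof of \eqref{eq:tele} gives $\sum_t\ip{b_t}{\sigma_t}\ge\psi(\sum_t\sigma_t)$. Here no constraint reduction is needed, so we draw $\sigma_t$ with mean $q_t$. Taking expectations and using Jensen's inequality proves the claim. \qed

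\section{Proof of the Inequalities \eqref{eq:few}}\label{app:few}

Let $\tau_0=\lceil T/\ell\rceil$. Then $\tau_0\le\tau$ and $T\le\ell\tau_0\le2T$, so $r/\ell\le\tau_0/\tau\le2r/\ell$.

For the first inequality, apply \eqref{eq:key} to $U(\ell,\tau_0)$ with $\tau'=\tau$:
\[
V_T\le2U(\ell,\tau_0)\le640\sqrt{2r/\ell}\ L(2\ell,\tau)+2D\sqrt{2T}.
\]
By Proposition \ref{prop:lower}, $L(2\ell,\tau)\le(3\ell/r)L(r,\tau)$ and $D\sqrt T\le4L(r,\tau)$. This gives the claim.

For the second inequality, start from \eqref{eq:trunc} and split the levels using the subadditivity of $h$. Simulate the levels with $4^k\le\tau_0$ together, with $\tau'=\tau_0$. Their contribution is at most
\[
320\sqrt{\tau/\tau_0}\ L(2\ell,\tau_0)\le320\sqrt{\ell/r}\ V_{4T}\le1280\sqrt{\ell/r}\ V_T .
\]
The remaining levels satisfy $\tau_0<4^k\le\tau$, so there are at most $1+\log_4(\ell/r)\le2\sqrt{\ell/r}$ of them. Simulate each one separately, with $k_0=k_1=k$ and $\tau'=\tau$. Each contributes at most $320L(r,\tau)\le320V_T$. Finally, $D\sqrt T\le4V_T$. \qed

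\section{Sharpness in Theorem \ref{thm:few}}\label{app:sharp}

\subsection{The Decision Set}

Put $m_k=2^{4^k}$. Let $n\ge1$ be the largest integer with $m_n^3\le d$, and let $M=m_n$. Then $4^n\le\ln(4d)<4^{n+2}$, so $\ell\le n+2\le3n$.

Let $\mathbb F$ be the field with $M$ elements. For $k\in[n]$, fix $A_k\subset\mathbb F$ with $|A_k|=M/m_k$. Block $k$ of coordinates consists of $2^{-k}m_k$ copies of each pair $(a,b)\in\mathbb F^2$. The blocks use at most $M^3\le d$ coordinates in total. For $\theta\in\mathbb F$, define $y^\theta\in\{0,1\}^d$ by
\[
y^\theta_i=\mathbf 1\{a\theta+b\in A_k\}\qquad\text{if $i$ is a copy of $(a,b)$ in block $k$,}
\]
and $y_i^\theta=0$ on unused coordinates. Let $K$ be the convex hull of these vectors. We will prove that
\begin{equation}\label{eq:ex}
L(1,\tau)\le CM^2\sqrt\tau\qquad\text{and}\qquad U(1,\tau)\ge\tfrac14nM^2\sqrt\tau\qquad(\tau\ge4^n).
\end{equation}
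Since $L(r,\tau)\le rL(1,\tau)$ and $U(r,\tau)\ge U(1,\tau)$, it follows that
\[
\frac{V_T}{L(r,\tau)}\cdot\frac{U(r,\tau)}{V_T}\ge c\,\frac\ell r .
\]
By \eqref{eq:few}, each factor is at most $C\sqrt{\ell/r}$. Each is therefore also at least $c\sqrt{\ell/r}$, as the theorem asserts.

\subsection{Upper Estimate for $L(1,\tau)$}

Let $\bar y$ equal $1/m_k$ on block $k$ and zero on unused coordinates. By symmetry, we may multiply the gains by independent fair signs $\varepsilon_t$ and condition on $q_1,\dots,q_\tau$. Since $\E\ip{\bar y}{\sum_t\varepsilon_tq_t}=0$, it suffices to show that $\E\max_\theta Z_\theta\le C$, where
\[
Z_\theta=\frac{\ip{y^\theta-\bar y}{\sum_t\varepsilon_tq_t}}{M^2\sqrt\tau}
=\frac1{\sqrt\tau}\sum_t\varepsilon_t\sum_{k=1}^n2^{-k}\zeta_{k,\theta}(q_t).
\]
Here $\zeta_{k,\theta}(q)$ is the average of $q_i(m_ky_i^\theta-1)$ over block $k$, so $|\zeta_{k,\theta}|\le2$.

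For uniform $(a,b)$, the variables $a\theta+b$, $\theta\in\mathbb F$, are uniform and pairwise independent. Thus the functions $m_ky^\theta-1$ are orthogonal under the uniform measure on block $k$, with squared norm $m_k-1$. Bessel's inequality gives $\sum_\theta\zeta_{k,\theta}(q)^2\le m_k$. Set
\[
s_{k,\theta}=\Big(\frac1\tau\sum_t\zeta_{k,\theta}(q_t)^2\Big)^{1/2},\qquad s_\theta=\sum_{k=1}^n2^{-k}s_{k,\theta}.
\]
Then $s_{k,\theta}\le2$, $\sum_\theta s_{k,\theta}^2\le m_k$ and $s_\theta<2$. By the inequalities of Minkowski and Hoeffding, $\mathbb P(Z_\theta>x)\le\exp(-x^2/(2s_\theta^2))$ for $x>0$, and $Z_\theta=0$ if $s_\theta=0$.

Fix $j\ge2$. The terms with $k>j$ contribute at most $2^{1-j}$ to $s_\theta$. The sum of the terms with $k\le j$, viewed as a vector indexed by $\theta$, has Euclidean norm at most $\sqrt{m_j}$. Hence
\[
\#\{\theta:\ s_\theta>2^{2-j}\}\le4^{j-1}m_j\le e^{4^j}.
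\]
Group the indices according to $2^{2-j}<s_\theta\le2^{3-j}$. For $x\ge16$,
\[
\mathbb P\big(\max_\theta Z_\theta>x\big)\le\sum_{j\ge2}\exp\big(4^j-4^jx^2/128\big)\le\sum_{j\ge2}\exp\big(-4^jx^2/256\big).
\]
Integrating in $x$ proves the first half of \eqref{eq:ex}.

\subsection{Lower Estimate for $U(1,\tau)$}

Apply Lemma \ref{lem:race} with $\tau$ summands. The sum of the coordinates of $Z$ has the law of $S_\tau$. On the event that $\varepsilon$ is the all-ones vector, which has probability $1/m_k$, its conditional mean is at least $2^{k-1}\sqrt\tau$. Thus any Bernoulli variable $I$ with mean $1/m_k$ can be coupled with $S_\tau$ so that $\E[IS_\tau]\ge2^{k-1}\sqrt\tau/m_k$.

Draw $\theta$ uniformly from $\mathbb F$. For each coordinate $i$ in block $k$ with $a\ne0$, the variable $y_i^\theta$ is Bernoulli with mean $1/m_k$. Draw $W_i$ given $y_i^\theta$ from the coupling above. For all other coordinates, let $W_i$ be an independent copy of $S_\tau$. At least half of the $2^{-k}m_kM^2$ coordinates of block $k$ have $a\ne0$. By \eqref{eq:dual},
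\[
U(1,\tau)\ge\E\ip{y^\theta}W\ge\sum_{k=1}^n\frac{2^{-k}m_kM^2}2\cdot\frac{2^{k-1}\sqrt\tau}{m_k}=\frac14nM^2\sqrt\tau .
\]
This proves the second half of \eqref{eq:ex}. \qed

\end{document}
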